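# Triangular Splitting Methods with Diagonal Shifts for Non-Hermitian Positive Definite Grid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration that alternates between the lower and upper triangular parts of a positive definite matrix, with shifts that depend on the grid point and on the half-step. This is forward and backward point relaxation in the natural ordering. The shifts may have any sign, and an infinite shift skips a point. The matrix need not be Hermitian, but it must have the nearest-neighbour pattern of a cubic grid of side $n$, with all couplings nonzero. In two dimensions we prove that suitable shifts give the exact solution in $O(\log n)$ steps, whatever the condition number and the skew-Hermitian part. In every dimension $d\ge2$, if the matrix is uniformly bounded and coercive relative to the discrete Laplacian, a cycle of $O(1)$ steps converges at a mesh-independent rate. In contrast, relaxation factors in the classical interval $[0,2]$ require $\Omega(\sqrt n)$ steps for the Laplacian. The results assume exact arithmetic, and the constants are large.

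**Key words:** Splitting method, Non-Hermitian matrix, Positive definite matrix, Point relaxation, Finite termination, Mesh-independent convergence.

## 1. Introduction

Consider the system of linear equations
$$Ax=b,\qquad A=(a_{vw})\in\mathbb C^{V\times V},\qquad V=\{1,\dots,n\}^d,\quad n,d\ge2. \tag{1.1}$$
We assume that $A$ is *positive definite*, meaning that $H=(A+A^*)/2$ is Hermitian positive definite. We also assume that $A$ is a *grid matrix*: for $v\ne w$, the entry $a_{vw}$ is nonzero exactly when $v$ and $w$ are nearest neighbours. Difference schemes for convection–diffusion equations are the standard source of such systems.

The Hermitian and skew-Hermitian splitting method [1] converges for every positive shift, but its two inner systems can be expensive. Huang and Ma [12] extended its convergence theorem to positive definite and semi-definite splittings (PPS); matrix shifts are treated in [14]. The fastest method in the first experiment of [12] has two triangular parts, so that a step consists of two substitutions. That paper also asks for the best parameters, and optimizes estimates of the spectral radius for two other splittings. We ask how fast the method with two triangular parts can be when its shifts are chosen freely at each point.

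For the Laplacian, optimal SOR needs of order $n$ sweeps per digit [15]. Conjugate gradients with a modified incomplete factorization reduce this to order $\sqrt n$ [10]. Point-dependent relaxation factors have a long history [5, 6, 13], but to our knowledge they have not been shown to improve the order $n$. Friedland's theorem [7] supplies complex diagonal factors that make the Jacobi iteration nilpotent, which guarantees termination after $n^d$ steps. Multigrid can be written as Gauss–Seidel relaxation, but on an enlarged system that contains coarse-grid unknowns [9].

We show that point relaxation on the original unknowns, in their natural order, attains the complexity of the fast solvers.

* For $d=2$, every positive definite grid system is solved exactly in $O(\log n)$ steps (Theorem 3.1).
* For $d\ge2$, under uniform boundedness and coercivity relative to the Laplacian, $O(\log(1/\varepsilon))$ steps reduce the error by a factor $\varepsilon\le1/2$, independently of $n$ (Theorem 3.2).

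The parameters depend on $A$, but not on $b$ or the initial vector. They include skipped points and relaxation factors outside $[0,2]$. Proposition 4.1 shows that such factors cannot be avoided.

The proofs make relaxation sweeps carry out nested dissection [8] and a multilevel preconditioner of the type in [4]. We also borrow the commutator technique of Ben-Or and Cleve [3] for computing with occupied memory, and filtering by repeated summation [11].

We write $A_K$ for the principal submatrix on $K\subset V$, $e_v$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. The Dirichlet Laplacian $\Delta$ has diagonal entries $2d$ and neighbour entries $-1$, and $\|x\|_\Delta^2=x^*\Delta x$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $d$. Put
$$\Lambda=\max\Big\{n,\ \|A\|,\ \|H^{-1}\|,\ \max_{a_{vw}\neq0}|a_{vw}|^{-1}\Big\}.$$
A number, vector or matrix is *moderate* if its norm is at most $\Lambda^{O(1)}$. A number or square matrix is *balanced* if it and its inverse are moderate. A vector is balanced if its norm is. Since $\|A_K^{-1}\|\le\|H^{-1}\|$, all principal submatrices of $A$ and all their Schur complements are balanced. When $A$ is real, all our constructions are real.

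Section 2 presents the method and proves a general realization theorem. Section 3 derives the two choices of shifts. Section 4 gives an application and the lower bound.

## 2. The Triangular Splitting Method with Diagonal Shifts

Order $V$ lexicographically. Let $D$, $L$, $U$ be the diagonal, strictly lower and strictly upper parts of $A$, and put $M=\frac12D+L$ and $N=\frac12D+U$. For diagonal matrices $\Sigma_k,\Sigma_k'$, the method is
$$\begin{cases}(\Sigma_k+M)x^{(k+\frac12)}=(\Sigma_k-N)x^{(k)}+b,\\[2pt] (\Sigma_k'+N)x^{(k+1)}=(\Sigma_k'-M)x^{(k+\frac12)}+b.\end{cases}\tag{2.1}$$
For $\Sigma_k=\Sigma'_k=\alpha I$ this is the scheme of [12] with triangular parts.

Let $e=A^{-1}b-x$ and $r=Ae$. A *relaxation* at $v$ is the update $x_v\leftarrow x_v+\theta_vr_v$, and its relaxation factor is $\omega_v=\theta_va_{vv}$. The half-steps of (2.1) are a forward and a backward *sweep* of relaxations, with $\theta_v=(\sigma_v+a_{vv}/2)^{-1}$, where $\sigma_v$ is the shift at $v$. We admit $\theta_v=0$, that is, $\sigma_v=\infty$. Any sequence of $k$ sweeps, in either direction, therefore fits into $k$ steps.

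The *correction* $x\leftarrow x+Cr$ has error matrix $[C]=I-CA$, and
$$[C][C']=[C+C'-CAC'].\tag{2.2}$$
A sweep is called moderate if its parameters $\theta_v$ and its error matrix are moderate.

If $C$ is supported in $K\times K$, then $[C]$ acts as $I-CA_K$ on $\mathbb C^K$ and as the identity on the complementary space $\{e:(Ae)_K=0\}$. Since $A_K$ is invertible, such corrections correspond bijectively and multiplicatively to the matrices on $\mathbb C^K$. We first show that relaxations generate all of them.

**Lemma 2.1.** *Let $K\subset V$ be connected, and let $C$ be moderate and supported in $K\times K$. Then $[C]$ is a product of $O(1)$ relaxations in $K$ with moderate parameters. Here the constants may depend on $|K|$.*

**Proof.** For one point, a relaxation acts as the arbitrary scalar $1-\theta_va_{vv}$. Suppose the lemma holds for $K$, and add a neighbouring point $v$. Put
$$u=A_K^{-1}A_{Kv},\qquad f^T=A_{vK}/a_{vv},\qquad \gamma=f^Tu,\qquad \sigma=1-\gamma .$$
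The vectors $u,f$ are balanced by the grid assumption. The number $\sigma$ is balanced because $a_{vv}\sigma$ is a Schur complement.

Use the basis consisting of $e_w$, $w\in K$, and $e_v-u$; the change of basis is balanced. By induction, we can realize every moderate matrix $X\oplus1$. The relaxations at $v$ are
$$Q(\tau)=I+\tau\begin{pmatrix}u\\1\end{pmatrix}\begin{pmatrix}f^T&\sigma\end{pmatrix},\qquad Q(\tau)^{-1}=Q\Big(\frac{-\tau}{1+\tau}\Big).$$

At most one $\tau\in\{1,2,3,4\}$ satisfies $|1+\tau\gamma|<1/8$, because $\tau'(1+\tau\gamma)-\tau(1+\tau'\gamma)=\tau'-\tau$. The same holds with $\sigma$ in place of $\gamma$. Choose distinct $\tau,\tau'$ in this set avoiding both exceptions. The off-diagonal blocks of
$$T(t)=Q(\tau)(tI\oplus1)Q(\tau')$$
are $\sigma\lambda(t)u$ and $\lambda'(t)f^T$, where
$$\lambda(t)=t\tau'(1+\tau\gamma)+\tau(1+\tau'\sigma),\qquad \lambda'(t)=t\tau(1+\tau'\gamma)+\tau'(1+\tau\sigma).$$
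All four coefficients are balanced. Their determinant is the nonzero integer $(\tau'-\tau)(\tau+\tau'+\tau\tau')$. Thus the root of either function is balanced, and the other function has a balanced value there.

At the root of $\lambda'$ we obtain $T=\begin{pmatrix}X&y\\0&z\end{pmatrix}$, with $T$, $y$ and $z$ balanced. Both $T$ and $T^{-1}$ can be realized, and
$$(2I\oplus1)\,T\,(2I\oplus1)^{-1}T^{-1}=\begin{pmatrix}I&y/z\\0&1\end{pmatrix}.$$
Conjugation by a balanced matrix $X'\oplus1$ replaces $y/z$ by any balanced column. Every moderate column is a sum of two balanced ones, so a product of two such matrices gives any moderate column. The root of $\lambda$ gives the corresponding lower triangular matrices.

We now have all elementary row additions with moderate multipliers, and all moderate scalings of the first coordinate, including zero. These also give the permutations. Gaussian elimination with complete pivoting writes every moderate matrix on $K\cup\{v\}$ as a product of $O(1)$ such matrices. ∎

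Next we set aside some points to hold intermediate results. Fix an even integer $s\ge8$, depending only on $d$, such that
$$(s/2-2)^d\ge2q+2,\qquad q=d(2s)^{d-1}.$$
If $n+1<2s$, Lemma 2.1 with $C=A^{-1}$ solves (1.1) in $O(1)$ moderate sweeps. Assume henceforth that $n+1\ge2s$.

Choose $m=2^k\ge2$ with $s\le(n+1)/m<2s$, and put $n_j=\lfloor j(n+1)/m\rfloor$. The *cells* are
$$V_p=V\cap\prod_{i=1}^d(n_{p_i-1},n_{p_i}],\qquad p\in\{1,\dots,m\}^d.$$
The *offsets* of $v\in V_p$ are the numbers $v_i-n_{p_i-1}$. We distinguish three kinds of points.

* The *skeleton* $\Gamma$ consists of the points with a coordinate equal to some $n_j$. A cell contains at most $q$ of them.
* The *port* of a cell is its point with all offsets equal to $2$.
* The *registers* are the points whose offsets all belong to $\{4,6,\dots,s-2\}$. They form a set $J$.

No register is adjacent to another register, to a port, or to $\Gamma$. The *content* of register $v$ is $r_v/a_{vv}$. The registers with given offsets form a *layer*, which holds a vector on the cell grid $\{1,\dots,m\}^d$. There are at least $2q+2$ layers.

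**Lemma 2.2.** *Let $C=\sum_pC_p$, where $C_p$ is moderate and supported in $V_p\times V_p$, and $C_pAC_{p'}=0$ for $p\ne p'$. Then $[C]$ is a product of $O(1)$ moderate sweeps.*

**Proof.** By (2.2), $[C]$ is the product of the $[C_p]$ in any order. Divide the cells into $2^d$ classes by the parities of the coordinates of $p$. Cells in one class are not adjacent, so their relaxations commute. Apply Lemma 2.1 to all cells of a class simultaneously, performing at most one relaxation per cell in each sweep. ∎

In particular, we can apply a moderate linear map to the register contents of each cell, with a different map in every cell, and change $x$ only on $J$. We can thus clear, copy, scale and add layers. Lemma 2.2 also realizes
$$Z=[A_{V\setminus\Gamma}^{-1}],$$
where the inverse is extended by zero. The vector $Ze$ agrees with $e$ on $\Gamma$ and satisfies $AZe=0$ outside $\Gamma$. Hence $Z$ is a projection, and $Ze$ depends only on $e_\Gamma$.

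To communicate over long distances, take disjoint intervals on parallel lines of the cell grid. The associated *scan* is the block diagonal matrix whose block on each interval is the lower triangular matrix of ones, and which is zero elsewhere. Its transpose is also called a scan.

**Lemma 2.3.** *Let $T$ be a scan, and let $y,z$ be the contents of two different layers. There are $O(1)$ moderate sweeps whose net effect is $y\leftarrow y+Tz$, with $x$ unchanged outside the layer holding $y$.*

**Proof.** We treat the lower triangular case; reversing the direction gives the other. For each interval, take the straight grid segment through its ports, extended by one point at both ends. Let $W$ be the union of these segments. They are not adjacent to each other, and they are not adjacent to $J$ because $d\ge2$. Hence $A_{J\cup W}=A_J\oplus A_W$, and $A_W$ is tridiagonal on each segment.

Number the points of each segment consecutively, and let $R=4\Lambda^3$. Put $\delta_v=R$, except at the point $u+2$ between consecutive ports $u<u'$. There define $\delta_{u+2}$ by
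$$\prod_{u<v\le u'}\delta_v=\prod_{u<v\le u'}(-a_{v,v-1}).\tag{2.3}$$
Since $s\le u'-u\le2s$, this exceptional value is balanced and has modulus at most $1/(4\Lambda)$. Split
$$A_W=\widehat M+\widehat N,\qquad \widehat M=\operatorname{diag}(\delta_v)+L_W .$$

On each segment define $\phi$ by $\phi_v=-a_{v,v-1}\phi_{v-1}/\delta_v$. By (2.3), it can be normalized to equal $1$ at every port, so all its entries are balanced. With $\psi_v=1/(\delta_v\phi_v)$,
$$(\widehat M^{-1})_{uv}=\phi_u\psi_v\qquad(u\ge v).\tag{2.4}$$
Thus $\widehat M^{-1}$ is moderate.

The diagonal entries of $\widehat N$ have modulus at least $R/2$, except at the exceptional points, where the bound is $1/(2\Lambda)$. The multipliers in back substitution are therefore at most $1/(2\Lambda^2)$ and $2\Lambda^2$, respectively. Exceptional points are not consecutive, so $\widehat N^{-1}$ is moderate as well.

All corrections below are supported in $(J\cup W)^2$. They are determined by their action on the register contents and on $\xi=A_W^{-1}r_W$. The correction $[\widehat M^{-1}]$ is one forward sweep, and $[\widehat N^{-1}]$ is one backward sweep. They fix the register contents and multiply $\xi$ by
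$$G=-\widehat M^{-1}\widehat N\qquad\text{and}\qquad G^{-1}=-\widehat N^{-1}\widehat M,$$
respectively.

Let $Y$ send the entry of each cell in the chosen intervals to its port. For moderate diagonal matrices $\Phi,\Psi$, Lemma 2.2 realizes
$$\xi\leftarrow\xi\pm Y\Phi z,\qquad y\leftarrow y\pm\Psi Y^TA_W\xi .$$
Indeed, the first operation reads a register and changes a port. The second reads the residual at a port and changes a register. Preceding the second by $G$ and following it by $G^{-1}$ gives $y\leftarrow y\pm\Psi Y^TA_WG\xi$. Now perform
$$y\leftarrow y-\Psi Y^TA_WG\xi,\quad \xi\leftarrow\xi+Y\Phi z,\quad y\leftarrow y+\Psi Y^TA_WG\xi,\quad \xi\leftarrow\xi-Y\Phi z .$$
The unknown vector $\xi$ is restored, and its contribution to $y$ cancels. The net effect is
$$y\leftarrow y+\Psi X\Phi z,\qquad X=Y^T(A_W-A_W\widehat M^{-1}A_W)Y.$$

Ports are at least $s$ apart. By (2.4), $X$ is therefore lower triangular on each interval, and its entry for ports $u>v$ is $-(A_W\phi)_u(\psi^TA_W)_v$. At a port,
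$$(A_W\phi)_u=a_{uu}-R-\frac{a_{u,u+1}a_{u+1,u}}R,\qquad (\psi^TA_W)_u=\frac1R\Big(a_{uu}-R-\frac{a_{u,u-1}a_{u-1,u}}R\Big).$$
Both numbers are balanced. We can thus choose $\Phi,\Psi$ so that the strictly lower entries of $\Psi X\Phi$ equal $1$ on each interval. One further cellwise operation corrects the diagonal. ∎

Call a matrix on the cell grid *simple* if it is a sum of $O(1)$ products, each having $O(1)$ factors that are scans or moderate diagonal matrices. Number the skeleton points within each cell and pad with zeros. A matrix on $\Gamma$ then becomes a $q\times q$ array of matrices on the cell grid. We call it simple if all these blocks are simple.

**Theorem 2.1.** *Let $A$ be a positive definite grid matrix. Let $B$ be a product of $t\ge1$ simple matrices on $\Gamma$, extended by zero to $V$. Then*
$$E=Z(I-BA)Z$$
*is the error matrix of $O(t)$ steps of (2.1), all of whose sweeps are moderate.*

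**Proof.** Apply $Z$, which clears all registers. Copy the skeleton residuals into $q$ layers. Lemma 2.2 applies to this operation because registers and skeleton points are not adjacent.

By Lemmas 2.2 and 2.3, a product of scans and diagonal matrices can be applied to a layer by alternating between two work layers. We accumulate the results in a second group of $q$ layers and then copy them back. This applies one simple matrix in $O(1)$ sweeps.

After $O(t)$ sweeps the registers hold $BAZe$, and $x_\Gamma$ has its original value. Add the results to $x_\Gamma$, again by Lemma 2.2. The error now agrees with $(I-BA)Ze$ on $\Gamma$. A final application of $Z$ gives $Ee$. ∎

## 3. Two Choices of the Shifts

We apply Theorem 2.1 first to an exact inverse and then to a multilevel approximate inverse. Both arguments use the following fact.

**(R)** *Given disjoint intervals on parallel lines, a matrix with a block $uf^T$ on each interval and zeros elsewhere is simple, provided the vectors $u,f$ are moderate.*

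To see this, scale by $f$, scan forward, retain the last entry of each interval, scan backward, and scale by $u$. In particular, translation by one cell is a sum of two matrices of type (R).

**Theorem 3.1.** *Let $d=2$, and let $A$ be any positive definite grid matrix. There are shifts, some infinite, for which (2.1) gives the exact solution after at most $C\log n$ steps, for every $b$ and $x^{(0)}$. The constant $C$ is absolute, and all sweeps are moderate.*

**Proof.** Let $S$ be the Schur complement of $A$ on $\Gamma$. Since $(AZe)_\Gamma=Se_\Gamma$, the choice $B=S^{-1}$ gives $E=0$ in Theorem 2.1. It remains to write $S^{-1}$ as a product of $O(\log n)$ simple matrices.

The matrix $S$ couples only cells with $\|p-p'\|_\infty\le1$. Let $\Gamma_j$ consist of the skeleton points in cells having a coordinate divisible by $2^j$. Then $\Gamma_0=\Gamma$ and $\Gamma_{k+1}=\emptyset$. Partition the Schur complement $S_j$ on $\Gamma_j$ according to $\Gamma_j\setminus\Gamma_{j+1}$ and $\Gamma_{j+1}$, and denote its blocks by $S_{11},S_{12},S_{21},S_{22}$. Then
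$$S_j^{-1}=\begin{pmatrix}I&-S_{11}^{-1}S_{12}\\0&I\end{pmatrix}\begin{pmatrix}S_{11}^{-1}&0\\0&S_{j+1}^{-1}\end{pmatrix}\begin{pmatrix}I&0\\-S_{21}S_{11}^{-1}&I\end{pmatrix}.\tag{3.1}$$
It suffices to prove that the moderate matrices $S_{11}^{-1}$, $S_{11}^{-1}S_{12}$ and $S_{21}S_{11}^{-1}$, extended by zero, are simple with constants independent of $j$.

Cover the cell grid by the closed dyadic squares of side $2^{j+1}$ whose interiors meet it. In the graph of $S$, a path starting inside one of these squares cannot leave it without meeting $\Gamma_{j+1}$. Each of the three matrices is therefore a sum of matrices supported in single squares. Within a square, only the lines with a coordinate divisible by $2^j$ occur, and there are at most six of them.

Divide the squares into four classes of disjoint squares. Fix a class, one of the $q^2$ blocks, and a pair of lines in each square. We must apply an arbitrary moderate matrix from one line to the other, simultaneously in all these squares. Their intersections with the cell grid are rectangles with side ratio at most $2$.

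Suppose first that the source line is horizontal and the target is vertical. To compute $y_{p_2}=\sum_{p_1}X_{p_2p_1}z_{p_1}$, copy each $z_{p_1}$ along its column, multiply by $X_{p_2p_1}$ in cell $(p_1,p_2)$, and sum each row into its target cell. This is a product of a diagonal matrix and two matrices of type (R). The case of a vertical source and a horizontal target is symmetric.

If the lines are parallel, split the source into two halves. Transfer each half to a perpendicular line by the preceding case, and apply that case again.

Thus each level of (3.1) contributes $O(1)$ simple factors. There are $k+1=O(\log n)$ levels. ∎

For elliptic problems we remove the logarithm by treating all scales at once. Each scale uses its own lines of the cell grid. Let $\Delta_c$ be the Dirichlet Laplacian on $\{1,\dots,m-1\}^d$. Matrices on this set are extended by zero to the cell grid.

**Lemma 3.1.** *For $d\ge2$ there is a simple real symmetric matrix $B_c$ with $c\Delta_c^{-1}\le B_c\le C\Delta_c^{-1}$.*

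**Proof.** Identify vectors with functions on $\mathbb Z^d$ that are odd and $2m$-periodic in each coordinate. Define
$$(\Delta_{w,i}g)(p)=2g(p)-g(p+we_i)-g(p-we_i),\qquad F_w=\prod_{i=1}^d\big(w^{-2}\Delta_{w,i}\Delta_{1,i}^{-1}\big)^2 .$$
For $\ell=2,4,\dots,m$, let $\chi_\ell$ be multiplication by the indicator of $(\ell\mathbb Z+\ell/2)^d$. These lattices are pairwise disjoint and invariant under coordinate reflections. For a positive integer $\nu$, to be fixed in terms of $d$, write $w=\nu\ell$ and put
$$B_c=\nu^2I+\sum_\ell w^2\ell^dF_w\chi_\ell F_w.\tag{3.2}$$

*Spectral bounds.* We take norms over a full period, which multiplies all squared norms of odd functions by $2^d$. The frequencies $\zeta$ that occur satisfy $\pi/m\le|\zeta_i|<\pi$. The symbol of $\Delta_c$ is comparable to $|\zeta|^2$, and that of $F_w$ is
$$\widehat F_w(\zeta)=\prod_i\Big(\frac{\sin(w\zeta_i/2)}{w\sin(\zeta_i/2)}\Big)^4\le C\prod_i(1+w|\zeta_i|)^{-4}.\tag{3.3}$$
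Also $\widehat F_w(\zeta)\ge c$ when $w|\zeta|\le1$. Summing two geometric series gives
$$\sum_\ell w^2(1+w|\zeta|)^{-6}\le C|\zeta|^{-2}.\tag{3.4}$$
The constants in these estimates do not depend on $\nu$.

Consider first the unsampled expression
$$a(r)^2=\nu^2\|r\|^2+\sum_\ell w^2\|F_wr\|^2 .$$
If $|\zeta|\ge1/(2\nu)$, then $\nu^2\ge|\zeta|^{-2}/4$. Otherwise one of the values $w=\nu\ell$ satisfies $1/2<w|\zeta|\le1$. Together with (3.3) and (3.4), this yields
$$c\|r\|_{\Delta_c^{-1}}\le a(r)\le C\nu\|r\|_{\Delta_c^{-1}}.\tag{3.5}$$

Let $\mathcal I_i$ evaluate a function after rounding its $i$th coordinate down to $\ell\mathbb Z+\ell/2$, and let $\mathcal I=\prod_i\mathcal I_i$. Then $\|\mathcal Ig\|^2=\ell^d\|\chi_\ell g\|^2$. With $\partial_i$ the forward difference, telescoping gives $I-\mathcal I_i=R_i\partial_i$, where $R_i$ acts only in coordinate $i$ and $\|R_i\|\le\ell$. Expanding the product, we obtain
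$$\|g-\mathcal Ig\|\le\frac1\nu\sum_{\emptyset\ne\beta\subset\{1,\dots,d\}}\Big\|\prod_{i\in\beta}(w\partial_i)\,g\Big\|.$$
For $g=F_wr$, each operator applied to $r$ on the right has symbol bounded by $C(1+w|\zeta|)^{-3}$. By (3.4) and the triangle inequality,
$$\big|\,\|r\|_{B_c}-a(r)\big|\le C\nu^{-1}\|r\|_{\Delta_c^{-1}}.$$
Fix $\nu$ large enough. Then (3.5) gives the required bounds.

*Simplicity.* Put $F=\prod_i\Delta_{1,i}^{-2}$ and $K_i=\sum_\ell\chi_\ell\Delta_{\nu\ell,i}$. The $\chi_\ell$ have disjoint supports, and $\chi_\ell$ commutes with $\Delta_{\nu\ell,i}$. Hence
$$B_c=\nu^2I+F\Big(\sum_\ell\ell^dw^{2-8d}\chi_\ell\Big)K_1^4\cdots K_d^4\,F .$$
The matrix in parentheses is diagonal and moderate.

On each line, $\Delta_{1,i}^{-1}$ has entries $\min(j,j')(m-\max(j,j'))/m$. Its two triangular parts are diagonally scaled scans, up to a diagonal term. Thus $F$ is simple.

Since $d\ge2$, a line in direction $i$ meets at most one of the lattices $(\ell\mathbb Z+\ell/2)^d$. On the consecutive points of that lattice in $(0,m)$, the matrix $K_i$ has bounded entries and half-bandwidth at most $\nu$, since reflection at the boundary does not increase distances. Group its entries by their diagonal and by their row index modulo $\nu+1$. The entries of one group span disjoint intervals, so they form a matrix of type (R). Hence $K_i$ is simple, and so is $B_c$. ∎

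**Theorem 3.2.** *Let $d\ge2$, and let $A$ be a grid matrix such that, for some $0<\mu\le1$ and all $x,y$,*
$$\operatorname{Re}x^*Ax\ge\mu\|x\|_\Delta^2,\qquad |y^*Ax|\le\mu^{-1}\|x\|_\Delta\|y\|_\Delta.\tag{3.6}$$
*There is a cycle of at most $C$ steps of (2.1), with some infinite shifts and with moderate sweeps, whose error matrix $E$ satisfies*
$$\|E^j\|_\Delta\le C\mu^{-4}(1-c\mu^4)^j\qquad(j\ge1).\tag{3.7}$$
*The constants $c,C>0$ depend only on $d$.*

**Proof.** Let $P$ be multilinear interpolation to $V$ from the nodes $(n_{p_1},\dots,n_{p_d})$, with zero boundary values. Let $u_c$ denote the values of $u$ at these nodes. Then
$$\|u-Pu_c\|+\|u_c\|_{\Delta_c}\le C\|u\|_\Delta,\qquad \|Pu_c\|_\Delta\le C\|u_c\|_{\Delta_c}.$$
Indeed, on each closed cell the left sides are seminorms vanishing on constants, the right sides vanish only on constants, and there are $O(1)$ cell shapes. By duality, $\|r\|_{\Delta^{-1}}^2$ is comparable to $\|r\|^2+\|P^Tr\|_{\Delta_c^{-1}}^2$. Lemma 3.1 now gives
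$$c_1\Delta^{-1}\le B:=I+PB_cP^T\le c_2\Delta^{-1},$$
where $c_1,c_2>0$ depend only on $d$.

The blocks of $P$ involve only diagonal weights and translations by at most one cell in each direction. Hence $B_\Gamma$ is simple. With $\tau=\mu^3/c_2$, Theorem 2.1 realizes
$$E=Z(I-\tau B_\Gamma A)Z$$
in $O(1)$ steps.

Let $e$ lie in the range of $Z$, and put $r=Ae$ and $z=ZBr$. Then $Ee=e-\tau z$. The vectors $r$ and $Az$ are supported on $\Gamma$, where $z$ agrees with $Br$. Therefore
$$(Br)^*Az=z^*Az,\qquad \|r\|_B^2=r^*z\le c_1^{-1/2}\|r\|_B\|z\|_\Delta .$$
Using (3.6), we find
$$\|r-\tau Az\|_B^2\le\|r\|_B^2-(2\tau\mu-\tau^2c_2\mu^{-2})\|z\|_\Delta^2\le\Big(1-\frac{c_1}{c_2}\mu^4\Big)\|r\|_B^2.$$

This estimate can be iterated, since $E=ZE=EZ$. Finally, (3.6) gives
$$\mu\|e\|_\Delta\le\|Ae\|_{\Delta^{-1}}\le\mu^{-1}\|e\|_\Delta,\qquad \|Z\|_\Delta\le1+\mu^{-2}.$$
The last bound follows from $u^*Au=u^*Ae$ for $u=(I-Z)e$. These estimates prove (3.7). ∎

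**Remark 3.1.** The error matrix is a polynomial in the $\theta_v$, so zero parameters may be replaced by sufficiently small nonzero ones. With finite shifts only, Theorem 3.1 then gives any prescribed error reduction in $O(\log n)$ steps, independently of the tolerance. Theorem 3.2 gives a cycle that halves the error and whose length depends only on $d$ and $\mu$.

**Remark 3.2.** Once the parameters are known, the two methods use $O(n^2\log n)$ and, for fixed $\mu$, $O(n^d\log(1/\varepsilon))$ arithmetic operations. Finding the parameters of Theorem 3.1 requires a nested dissection factorization. Since the sweeps are moderate, a perturbation introduced between sweeps grows by at most $\Lambda^{O(\log n)}$ in Theorem 3.1, and by at most $\Lambda^{O(1)}$ within a cycle of Theorem 3.2. The constants are too large for us to propose these schedules as practical solvers. We do not know whether the logarithm in Theorem 3.1 is necessary.

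## 4. Examples

Both examples are analytic; no numerical experiments are reported.

**Example 4.1.** Consider
$$-\nabla\cdot(a\nabla u)+\tfrac12\big(\beta\cdot\nabla u+\nabla\cdot(\beta u)\big)=f$$
on the unit cube with Dirichlet conditions, where $0<a_-\le a\le a_+$ and $\beta$ is real and bounded. Use centred differences with $h=1/(n+1)$, evaluate the coefficients at edge midpoints, and multiply by $h^2$. This gives $A=H+K$, where $a_-\Delta\le H\le a_+\Delta$ and $K$ is skew-symmetric with entries $\pm h\beta_i/2$. It is a grid matrix unless $h|\beta_i|=2a$ on some edge in direction $i$.

Apart from that exception, Theorem 3.1 solves the two-dimensional problem in $O(\log(1/h))$ steps. The bound is uniform in the contrast $a_+/a_-$ and in the velocity, including recirculating flows and arbitrarily large mesh Péclet numbers.

In any dimension, the identity
$$\bar y_vx_w-\bar y_wx_v=\bar y_v(x_w-x_v)-(\bar y_w-\bar y_v)x_v$$
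and the Poincaré inequality $h\|x\|\le C\|x\|_\Delta$ give $|y^*Kx|\le C\|\beta\|_\infty\|x\|_\Delta\|y\|_\Delta$. For fixed coefficients and small $h$, Theorem 3.2 therefore applies with $\mu$ independent of $h$.

**Example 4.2.** Let $A=\Delta$. Theorem 3.2 halves the error in $O(1)$ sweeps. This is impossible if no relaxation is allowed to increase the energy. The proof is a hybrid argument of the kind used in [2].

**Proposition 4.1.** *Let $A=\Delta$. Consider $j$ forward or backward sweeps in the natural ordering, with arbitrary point- and sweep-dependent factors satisfying $|1-\omega_v|\le1$. If their error matrix satisfies $\|E\|_\Delta\le1/2$, then $j\ge c\sqrt n$.*

**Proof.** A relaxation has error matrix $I-\omega_vP_v$, where $P_v$ is a $\Delta$-orthogonal projector. It is therefore nonexpansive in $\|\cdot\|_\Delta$.

Put $t=\lfloor(n+1)/2\rfloor$. Let $\varphi$ be the normalized lowest Dirichlet eigenvector in the last $d-1$ coordinates, and set $z_i=\Delta^{-1}(e_i\otimes\varphi)$. Since $|((e_t-e_{t+1})\otimes\varphi)^*u|\le\|u\|_\Delta$ for all $u$, we have
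$$\|z_t-z_{t+1}\|_\Delta\le1.$$
The vector $e_t\otimes\varphi$ has a component of size at least $c/\sqrt n$ along the lowest eigenvector of $\Delta$, whose eigenvalue is $O(n^{-2})$. Hence $\|z_t\|_\Delta\ge c\sqrt n$.

Each sweep is a product of two nonexpansive maps, made of the relaxations with $v_1\le t$ and of those with $v_1>t$. The second map fixes $z_t$. The first fixes $z_{t+1}$, so it moves $z_t$ by at most $2$. Telescoping gives $\|Ez_t-z_t\|_\Delta\le2j$. If $\|E\|_\Delta\le1/2$, then $2j\ge\frac12\|z_t\|_\Delta$, and the result follows. ∎
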